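# Asymptotically Exact and Feasible Tests with Two Imputed Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analysts of a public-use file usually receive a small, fixed number $m$ of imputed datasets. The stacking principle of Chan (2022) lets them test hypotheses by running a complete-data testing routine on stacks of these datasets. For fixed $m$, however, the resulting estimators of the odds of missing information (OMI) are inconsistent, and the test can exceed its nominal level. We extend the principle from stacks of datasets to stacks of individual rows. For every fixed $m\ge2$, this gives root-$n$ consistent estimators of all the OMI. It also gives Wald, likelihood ratio and score tests whose null limit is exactly $\chi^2$ and whose local power is what it would be if the missing information were known. The testing routine alone suffices under an orthogonality condition on the nuisance parameters. In general, and under uncongeniality, we also call the maximized complete-data log-likelihood of the imputation model. We prove that the rate is optimal in the number of calls, that stacks of whole datasets cannot achieve these results, and that the second routine cannot be dropped in general.

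## 1. A second look at stacking

### 1.1. Introduction

Multiple imputation (MI; Rubin, 1987) separates the handling of missing values from the analysis. Ideally the analyst needs only a *device*: a routine that takes a complete dataset and returns one number, such as a test statistic.

Chan (2022, Theorem 3.1) found the joint limit of a testing device evaluated on stacks of imputed datasets. From it he built estimators of the OMI and a test, called T4, that allows the OMI to be unequal. His guarantee for these estimators, Corollary 4.2, gives a vanishing error only as $m\to\infty$.

This paper removes that restriction. Two imputed datasets give one contrast between datasets, but they give $n$ contrasts between rows. We show that a device can extract the information in the latter.

The rest of this section fixes notation and reviews earlier work. Section 2 motivates and states the algorithm. Section 3 gives the row-wise stacking principle. Sections 4 and 5 treat estimation and testing, and Section 6 gives lower bounds. Section 7 concludes. Proofs are in the Appendix.

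### 1.2. Background and setup

The complete rows $X_1,\dots,X_n$ are i.i.d. with density $f(x\mid\psi)$, where $\psi\in\mathbb R^q$. Let $O_i$ consist of the observed entries of $X_i$ and their positions. For $\ell=1,\dots,m$, the imputer draws $\tilde\psi^\ell$ from the posterior and then draws completed rows $X_{i\ell}\sim f(\cdot\mid O_i,\tilde\psi^\ell)$ independently. The dataset $X^\ell$ has rows $X_{1\ell},\dots,X_{n\ell}$, in this order.

The analyst has a row log-likelihood $L(x,\lambda)$, where $\lambda=(\theta,\eta)$ and $\theta\in\mathbb R^k$, and tests $H_0:\theta=\theta_0$. We call the case $L=\log f$, $\lambda=\psi$ *congenial*. Other choices of $L$ are allowed and may be uncongenial in the sense of Meng (1994). Two devices are considered.

- The *testing device* $d(X)$ returns the analyst's Wald, likelihood ratio (LR) or Rao score statistic. The Wald and score statistics use the observed information.
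- The *likelihood device* is $d^\circ(X)=2\max_\psi\log f(X\mid\psi)$. In the congenial case it is one of the two terms of the LR statistic. Chan and Meng (2022) also use it.

### 1.3. Existing procedures

The rules of Li, Raghunathan and Rubin (1991), Meng and Rubin (1992) and Chan and Meng (2022) are calibrated under equal OMI. Like Chan (2022), they estimate the missing information from variation between whole datasets. For $k=1$ this leads to a Behrens–Fisher problem, for which conservative solutions exist (Banerjee, 1961; Taraldsen, 2026).

A second line of work uses the score of every row. Wang and Robins (1998) and von Hippel and Bartlett (2021) obtain in this way variance estimators that are consistent for fixed $m$. Beesley and Taylor (2021) give a related formula for stacked data. Robins and Wang (2000) cover uncongeniality by using the imputer's scores and influence functions; see Yu, D'Agostino McGowan and Williamson (2026) for a recent implementation. A device returns none of these quantities.

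The bootstrap has also been combined with MI (Schomaker and Heumann, 2018). Under uncongeniality, the versions found valid by Bartlett and Hughes (2020) impute each resample afresh.

**Table 1.** Comparison for fixed $m$ and arbitrary OMI.

| Procedure | Input | Consistent OMI | Exact limiting level |
|---|---|---|---|
| Chan (2022) | $d$ | no | no |
| Score-based variances | scores of all rows | yes | yes |
| Algorithm 1, under (5.1) | $d$ | yes | yes |
| Algorithm 1, in general | $d$ and $d^\circ$ | yes | yes |

### 1.4. What is borrowed and what is new

Our variance formula (2.3) is of the type derived by Wang and Robins (1998) and Robins and Wang (2000). Its split into within-row and between-row parts is the one used by von Hippel and Bartlett (2021). The statistic (2.1) is Chan's stacked MI statistic, rescaled and applied to more general stacks. Recovering coordinates from distances to a few fixed points is classical (Gower, 1968).

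Our contributions are the row-wise limit theorem, a procedure that attains the accuracy of score-based methods through devices alone, and the lower bounds.

## 2. Motivation and outline of the method

### 2.1. Motivation

A *stack* is a nonzero $n\times m$ array $w$ of nonnegative integers. The dataset $X^w$ contains $w_{i\ell}$ copies of $X_{i\ell}$, so it has $|w|=\sum_{i,\ell}w_{i\ell}$ rows. Write $\mathbf 1$ for the array of ones. Chan's stacks are those for which $w_{i\ell}$ does not depend on $i$; we call them *whole-dataset stacks*. Define

$$
\hat d^{\,w}=\frac n{|w|}d(X^w),\qquad
\Delta(w,w')=\Big(\frac n{|w|}+\frac n{|w'|}\Big)\big\{d(X^w)+d(X^{w'})-d(X^{w+w'})\big\}.\tag{2.1}
$$

Define $\Delta^\circ$ in the same way from $d^\circ$.

To first order, $\hat d^{\,w}=\|y(w)\|^2$, where $y(w)$ is $\sqrt n$ times the average of an influence function over $X^w$. Consequently

$$\Delta(w,w')\approx\|y(w)-y(w')\|^2.\tag{2.2}$$

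A device therefore measures distances between stacks. Distances to a few anchor stacks determine $y(w)$ up to a linear map, and a studentized statistic does not depend on that map.

We use two kinds of random stack, both drawn independently of the data.

- A *swap stack* takes, independently for each $i$, one of $X_{i1},\dots,X_{im}$ uniformly at random.
- A *bootstrap stack* draws $n$ units with replacement and takes all $m$ rows of each unit drawn.

Swap stacks vary only within units, whereas bootstrap stacks vary between units. The analyst can generate any number of both.

### 2.2. The algorithm

For symmetric matrices $K,M$ with diagonal blocks of orders $k$ and $q$, put

$$
\kappa=M_{12}K_{22}^{-1},\qquad T(K,M)=(I_k,\kappa)\,K\,(I_k,\kappa)^\top,\qquad B(K,M)=M_{11}+\kappa M_{21}.\tag{2.3}
$$

**Algorithm 1 (row-wise stacked MI test).** The input is $d$, $d^\circ$, $X^1,\dots,X^m$, $k$, $q$ and an integer $N$.

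1. Independently draw bootstrap stacks $a_1,\dots,a_{\max(k,q)}$ (the anchors), bootstrap stacks $b_1,\dots,b_N$, and swap stacks $s_1,\dots,s_N$.
2. For each $w\in\{b_t,s_t:t\le N\}$, form $x(w)\in\mathbb R^{k+q}$. Its first $k$ entries are
$$\tfrac12\{\Delta(a_j,\mathbf 1)+\Delta(w,\mathbf 1)-\Delta(a_j,w)\},\qquad j\le k.$$
Its last $q$ entries are given by the same formula with $\Delta^\circ$ and $j\le q$.
3. Compute
$$\hat M=\frac m{(m-1)N}\sum_{t=1}^Nx(s_t)x(s_t)^\top,\qquad \hat K=\frac1N\sum_{t=1}^Nx(b_t)x(b_t)^\top-\frac{\hat M}m.$$
4. Put $\hat T=T(\hat K,\hat M)$ and $\hat B=B(\hat K,\hat M)$. Let $\hat r_1\ge\dots\ge\hat r_k$ be the eigenvalues of $(\hat K_{11}+\hat M_{11})^{-1}\hat B$.
5. Put $\hat y_j=\tfrac12\{\hat d^{\,a_j}-\hat d^{\,\mathbf 1}-\Delta(a_j,\mathbf 1)\}$ for $j\le k$, and $\hat D=\hat y^\top(\hat T+\hat B/m)^{-1}\hat y$.
6. Return $\hat r_1,\dots,\hat r_k$ and the upper tail probability of $\chi^2_k$ at $\hat D$.

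If a required inverse does not exist, the output may be defined arbitrarily. The algorithm makes $2N(k+q+4)+2(k+q+1)$ calls, each on at most $2mn$ rows. Its *one-device version* uses $d$ in place of $d^\circ$ and $k$ in place of $q$.

## 3. Methodology and principle

### 3.1. Regularity conditions

Fix an interior parameter value $\psi_*$ at which $H_0$ holds. The data are generated at $\psi_*+h/\sqrt n$ for a fixed $h\in\mathbb R^q$. Moments of functions of one row are taken at $\psi_*$. All limits are as $n\to\infty$ with $m$ fixed.

**Condition 1 (model).** The set on which $f(\cdot\mid\psi)>0$ does not depend on $\psi$. Entries are missing at random, by a fixed mechanism that acts independently on the rows and does not involve $\psi$. Near $\psi_*$, both $\log f(x\mid\psi)$ and the log-density $\log f(o\mid\psi)$ of the observed entries are three times continuously differentiable, with derivatives bounded by square-integrable functions. The complete-data score $u$ at $\psi_*$ has mean zero, and the observed-data score is $\mathsf E(u\mid O)$. Their variances $J_{\rm com}$ and $J_{\rm obs}$ equal the corresponding negative expected Hessians, and $J_{\rm obs}$ is nonsingular.

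**Condition 2 (imputer).** Given $O_1,\dots,O_n$, the draws $\tilde\psi^\ell$ are i.i.d. When $h=0$, the conditional law of

$$\xi_\ell=\sqrt n(\tilde\psi^\ell-\psi_*)-J_{\rm obs}^{-1}\,n^{-1/2}\sum_i\mathsf E(u\mid O_i)$$

converges weakly, in probability, to $\mathrm N(0,J_{\rm obs}^{-1})$.

Condition 2 is the conclusion of the Bernstein–von Mises theorem.

**Definition 1.** Let $\phi$ be a vector-valued function of one row, with mean zero and nonsingular variance. A device $d$ is *quadratic with kernel $\phi$* if there are constants $\varepsilon,C>0$ and a vector-valued function $g$ with the following properties. The function $g$ contains $\phi$ as a subvector, $\mathsf Eg=0$ and $\mathsf E\|g\|^4<\infty$. Every dataset $X$ with $\|\bar g\|\le\varepsilon$ satisfies

$$\big|\,d(X)/\nu-\|\bar\phi\|^2\big|\le C\|\bar g\|^3,\tag{3.1}$$

where $\nu$ is the number of rows of $X$ and bars denote averages over them.

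**Condition 3 (devices).** The device $d$ is quadratic with an $\mathbb R^k$-valued kernel $\phi$. The map $X\mapsto d^\circ(X)-2\log f(X\mid\psi_*)$ is quadratic with kernel $J_{\rm com}^{-1/2}u$.

The analyst never evaluates $\phi$ or $g$. The next result verifies Condition 3 for smooth models, whether or not $L$ is correctly specified.

**Proposition 3.1.** *Let $\lambda$ range over a compact convex set. Suppose that $L(x,\cdot)$ is three times continuously differentiable, with derivatives of orders one to three bounded in norm by $F(x)$, where $\mathsf EF^4<\infty$. Suppose that $\mathsf E L(X,\lambda)$ is finite and has a unique maximizer $\lambda_*=(\theta_0,\eta_*)$, which is interior. Let $J=-\mathsf E\ddot L(X,\lambda_*)$ and $\mathsf{Var}\,\dot L(X,\lambda_*)$ be nonsingular. Then the Wald, LR and score devices are quadratic with the common kernel*

$$\phi=V^{1/2}(I_k,-A)\dot L(\cdot,\lambda_*),\qquad V=(J^{-1})_{\theta\theta},\quad A=J_{\theta\eta}J_{\eta\eta}^{-1}.\tag{3.2}$$

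*If $L(x,\cdot)$ is concave, the parameter set may be any convex set, and the assumptions are needed only on a closed ball about $\lambda_*$.*

Taking $L=\log f$ and $\theta=\psi$ covers the requirement on $d^\circ$.

### 3.2. The row-wise stacking principle

Let $v=(\phi^\top,u^\top)^\top$ and split its variance into

$$K=\mathsf{Var}\{\mathsf E(v\mid O)\},\qquad M=\mathsf E\{\mathsf{Var}(v\mid O)\}.$$

Thus $K_{22}=J_{\rm obs}$ and $M_{22}=J_{\rm com}-J_{\rm obs}$. Put

$$T=T(K,M),\qquad B=B(K,M),\qquad \Omega=T+B/m,\qquad \delta=\mathsf E(\phi u^\top)h.$$

Let $r_1\ge\dots\ge r_k$ be the eigenvalues of $(\mathsf{Var}\,\phi)^{-1}B$.

In the congenial case, (3.2) reads $\phi=V^{-1/2}(I_k,0)J_{\rm com}^{-1}u$. Substitution in (2.3) gives

$$\mathsf{Var}\,\phi=I_k,\qquad T=V^{-1/2}(J_{\rm obs}^{-1})_{\theta\theta}V^{-1/2},\qquad B=T-I_k,\qquad\delta=V^{-1/2}h_\theta.\tag{3.3}$$

So the $r_j$ are then the usual OMI of $\theta$.

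For a stack $w$, let $\pi_{n\ell}(w)=\sum_iw_{i\ell}/|w|$ be the share of imputation $\ell$, and let $e_{i\ell}(w)=nw_{i\ell}/|w|-\pi_{n\ell}(w)$.

**Definition 2.** A fixed finite collection of nonrandom stacks, each depending on $n$, is *regular* if the following hold for all its members $w,w'$. The size $|w|$ is of order $n$, $\max_{i,\ell}|e_{i\ell}(w)|=o(\sqrt n)$, and

$$
\pi_{n\ell}(w)\to\pi_\ell(w),\qquad
\frac1n\sum_{i,\ell,\ell'}e_{i\ell}(w)e_{i\ell'}(w')\to\beta(w,w'),\qquad
\frac1n\sum_{i,\ell}e_{i\ell}(w)e_{i\ell}(w')\to\gamma(w,w')
$$

for some finite limits.

**Theorem 3.2.** *Assume Conditions 1–3. Jointly over any regular collection,*

$$\hat d^{\,w}\Rightarrow\Big\|\delta+W+\sum_{\ell=1}^m\pi_\ell(w)Z_\ell+E(w)\Big\|^2.\tag{3.4}$$

*Here $W\sim\mathrm N(0,T)$, $Z_1,\dots,Z_m\sim\mathrm N(0,B)$ and the process $E$ are independent, and $E$ is centred Gaussian with*

$$\mathsf{Cov}\{E(w),E(w')\}=\beta(w,w')K_{11}+\gamma(w,w')M_{11}.$$

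For whole-dataset stacks, $E=0$. In the congenial case, diagonalizing $B$ then turns (3.4) into Theorem 3.1 of Chan (2022). That limit involves $m+1$ Gaussian vectors, however many stacks are used.

The new term $E(w)$ supplies as many independent vectors as one wants. Swap stacks have $(\beta,\gamma)=(0,1-1/m)$, and bootstrap stacks have $(\beta,\gamma)=(1,1/m)$. This explains Step 3 of Algorithm 1.

## 4. Estimation of OMI

**Theorem 4.1.** *Assume Conditions 1–3. Let $m\ge2$ be fixed, and let $N\to\infty$ with $N\le n$. There is a random $k\times k$ matrix $\Gamma_1$, with $\Gamma_1$ and $\Gamma_1^{-1}$ both $O_p(1)$, such that*

$$\Gamma_1^{-1}\hat T\,\Gamma_1^{-\top}=T+O_p(N^{-1/2}),\qquad\Gamma_1^{-1}\hat B\,\Gamma_1^{-\top}=B+O_p(N^{-1/2}).$$

*Moreover,*

$$\max_{j\le k}|\hat r_j-r_j|=O_p(N^{-1/2}).$$

With $N=n$, two imputations give root-$n$ consistent estimators of all the OMI. The $r_j$ may be tied or zero, and $k$ may exceed $m$. The accuracy is governed by $N$, which the analyst chooses. Proposition 6.1 shows that the rate cannot be improved.

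**Remark 4.1.** One imputation is not enough. For $m=1$, Lemma A.1 shows that the law of $X^1$ and the law of a complete sample are mutually contiguous, whatever the missingness mechanism. Hence no function of $X^1$ alone is consistent for $r_j$ under two mechanisms with different values of $r_j$.

## 5. Testing procedures

### 5.1. Level and power

A *finite stacking test* rejects with probability given by a fixed function of the statistics $\hat d^{\,w}$, $\Delta(w,w')$ and $\Delta^\circ(w,w')$ over a regular collection. The function must be almost surely continuous under their limit laws. It may depend on the true $K$ and $M$.

Write $\chi^2_{k,\alpha}$ for the upper $\alpha$ quantile of $\chi^2_k$, and $\chi^2_k(\tau)$ for the law with noncentrality $\tau$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, $\Omega$ is nonsingular and the following hold.*

1. *$\hat D\Rightarrow\chi^2_k(\delta^\top\Omega^{-1}\delta)$. In particular, under $H_0$ the $p$-value of Algorithm 1 converges in law to the uniform distribution.*
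2. *Suppose that $\mathsf E(\phi u^\top)$ has rank $k$, as it does in the congenial case. Take any finite stacking test with limiting level at most $\alpha$ at $h=0$. Its limiting power depends on $h$ only through $\delta$. For each $\tau>0$, the average of this power, with $\Omega^{-1/2}\delta$ uniform on the sphere of radius $\sqrt\tau$, is at most $\mathsf P\{\chi^2_k(\tau)>\chi^2_{k,\alpha}\}$.*

By part 1, Algorithm 1 attains the bound of part 2 at every point of the sphere, without knowing $K$ or $M$.

The theorem does not assume congeniality, a case that Chan (2022) left open. In that case the imputer must disclose the complete-data model $f$. No parameter draws, observed-data likelihood or further imputations are needed.

**Remark 5.1.** Replacing $\hat D$ by $\max(\hat D,\hat d^{\,\mathbf 1}/\sqrt n)$ leaves part 1 unchanged, because $\hat d^{\,\mathbf 1}=O_p(1)$. The modified test is also consistent against every fixed alternative under which $\hat d^{\,\mathbf 1}/n$ has a positive limit.

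### 5.2. When the testing device suffices

Put $A_{\rm com}=(J_{\rm com})_{\theta\eta}\{(J_{\rm com})_{\eta\eta}\}^{-1}$, and define $A_{\rm obs}$ likewise.

**Proposition 5.2.** *Make the assumptions of Theorem 4.1, omitting the requirement on $d^\circ$, in the congenial case with kernel (3.2). The one-device version satisfies Theorem 4.1 with $T$ and $B$ replaced by $K_{11}^{-1}$ and $K_{11}^{-1}-I_k$, and with $r_j$ replaced by the eigenvalues of the latter. We have $K_{11}^{-1}\preceq T$, with equality if and only if*

$$A_{\rm com}=A_{\rm obs}.\tag{5.1}$$

*Under (5.1), Theorems 4.1 and 5.1(1) hold as stated for the one-device version.*

Condition (5.1) is vacuous without nuisance parameters. It also holds if $J_{\rm obs}$ is proportional to $J_{\rm com}$, or if $\theta$ is orthogonal to $\eta$ in both matrices.

Conditions 2–3 of Chan (2022) equate the asymptotic variances with the inverses of the $\theta\theta$ blocks of the information matrices. Read literally, they force this orthogonality. Chan also applies his method beyond that case, and Proposition 6.3 shows that a second device can then be necessary for consistency.

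## 6. Exact examples and lower bounds

### 6.1. A variable observed through a proxy

**Example 6.1.** A row is $(X',X'')$, where $X'\sim\mathrm N(\theta,1)$ and $X''\mid X'\sim\mathrm N(X',r)$. Only $X''$ is observed. The imputer knows $r>0$ and uses a flat prior for $\theta$. The null value is $\theta_0=0$.

Conditions 1–3 hold and the OMI is $r$. All three testing devices equal $d(X)=\nu(\bar X')^2$, which does not involve $r$. The procedures considered below are not told $r$.

**Proposition 6.1.** *In Example 6.1, let $\theta=0$ and $n,m\ge2$. Let $\hat r$ be any estimator that sees the data only through at most $Q$ values $d(X^w)$. The stacks may be chosen randomly and adaptively. Put $\epsilon=\min(4Q,mn)^{-1/2}$. Then, for every $r_0>0$,*

$$\max_{r\in\{r_0,\,(1+\epsilon)r_0\}}\mathsf P_r\big(|\hat r-r|\ge\epsilon r_0/2\big)>0.3.$$

*If only whole-dataset stacks are used, the same holds with $\epsilon=m^{-1/2}$, whatever $Q$ and $n$.*

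The one-device version of Algorithm 1 makes $O(N)$ calls. In this example (2.2) is exact, and the moment bounds in the proof of Theorem 4.1 are uniform over bounded sets of $r$. Hence $\min(Q,n)^{-1/2}$ is the optimal rate.

The next result compares tests. Put $c=1+1/m$.

**Proposition 6.2.** *In Example 6.1 the following hold for all $n$ and $m\ge2$.*

1. *Chan's test T4, with its reference distribution evaluated exactly, has null rejection probability at least*
$$\mathsf P\{(1+cr)G>(1+crH)^2\chi^2_{1,\alpha}\},\tag{6.1}$$
*where $G\sim\chi^2_1$ and $H\sim\chi^2_{m-1}/(m-1)$ are independent. For every $r>0$, the ratio of (6.1) to $\alpha$ tends to infinity as $\alpha\to0$.*
2. *Take any test, possibly randomized, that depends on the data only through the $m$ completed-data estimates of $\theta$. This includes every test that applies $d$ to whole-dataset stacks. If its level is at most $\alpha$ for every $r>0$, then its power at $\theta=\delta/\sqrt n$ is at most*
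$$\alpha\,e^{1/2}\Big(1+\frac{\delta^2}{1+cr}\Big)^{1/2}\Big(1+\frac{\delta^2}{cr}\Big)^{(m-1)/2}.\tag{6.2}$$
*The same holds with level and power replaced by their upper limits in $n$.*

For instance, let $m=2$, $r=1$, $\alpha=0.01$ and $\delta^2=30$. By (6.2), every valid rule for combining the two completed-data analyses has power below $0.28$. Algorithm 1 has limiting level $0.01$ and limiting power $\mathsf P\{\chi^2_1(12)>\chi^2_{1,0.01}\}>0.81$.

### 6.2. A nuisance parameter hidden from the device

**Example 6.2.** Let $X'\sim\mathrm N(\theta,1)$ and $X''\mid X'\sim\mathrm N(X'+\eta,1/4)$. The prior for $(\theta,\eta)$ is flat, and $\theta_0=0$. With probability $1/2$, independently of the row, only $X''$ is observed. Otherwise both entries are observed under mechanism I, and only $X'$ is observed under mechanism II. The posterior is improper with probability at most $2^{1-n}$, and the imputer's action on that event is immaterial.

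Again $d(X)=\nu(\bar X')^2$. Here $J_{\rm com}=\operatorname{diag}(1,4)$, and

$$J_{\rm obs}^{\rm I}=\begin{pmatrix}0.9&0.4\\0.4&2.4\end{pmatrix},\qquad J_{\rm obs}^{\rm II}=\begin{pmatrix}0.9&0.4\\0.4&0.4\end{pmatrix}.$$

By (3.3), the OMI is $1/5$ under I and $1$ under II.

**Proposition 6.3.** *In Example 6.2, fix $m\ge2$. Consider procedures that see the data only through values $d(X^w)$, with no limit on the number or adaptivity of the calls.*

1. *No such estimator of the OMI is consistent under both mechanisms.*
2. *For every $\epsilon>0$ there are $\alpha$ and $\delta$ with the following property. At $\theta=\delta/\sqrt n$ under I, Algorithm 1 has limiting power above $1-\epsilon$. Every such test whose asymptotic level under II is at most $\alpha$ has asymptotic power at most $\epsilon$ there.*

## 7. Conclusion, discussion and future work

Stacking rows removes the need for $m\to\infty$, both in estimating the OMI and in calibrating the test. The only remaining first-order effect of a small $m$ is the term $B/m$ in the variance of the MI estimator.

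Our conditions are more specific than the high-level conditions of Chan (2022). They require i.i.d. units, rows that can be matched across imputations, and a correctly specified parametric Bayesian imputer. General chained equations, donor methods and complex survey designs are not covered. The guarantees for Algorithm 1 are asymptotic, and we report no simulations. In small samples, nearly collinear anchors may amplify the error in (2.2), so the choice of anchors deserves further study.

## Appendix A. Proofs

For a function $g$ of one row, $\bar g_w$ is its average over $X^w$. Put $z(w)=\sqrt n\,\bar v_w$ and $y(w)=\sqrt n\,\bar\phi_w$. A superscript $u$ selects the last $q$ entries of a vector. The last $q$ columns of $K$ and $M$ are written $K_{\cdot2}$ and $M_{\cdot2}$.

We use Le Cam's first and third lemmas in the following form (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). Suppose that $(U_n,\log dP_n/dP_n^0)\Rightarrow(U,\Lambda)$ under $P_n^0$, with $\Lambda$ finite and $\mathsf Ee^\Lambda=1$. Then $P_n$ and $P_n^0$ are mutually contiguous, and under $P_n$ the limit law of $U_n$ is $\mathsf E\{1(U\in\cdot)e^\Lambda\}$.

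### A.1. Proof of Proposition 3.1

Let $\mu>0$ be the least eigenvalue of $J$, and let $F_0=\mathsf EF+1$. Choose an open ball $\mathcal B$ about $\lambda_*$, of radius at most $\mu/(4F_0)$, whose closure lies in the parameter set. By compactness there is $\zeta>0$ such that $\mathsf E\{L(X,\lambda)-L(X,\lambda_*)\}\le-4\zeta$ outside $\mathcal B$. Let $\{\lambda_j\}$ be a finite $(\zeta/F_0)$-net of the complement of $\mathcal B$.

Let $g$ list the centred versions of $\phi$, $\dot L(\cdot,\lambda_*)$, $\ddot L(\cdot,\lambda_*)$, $F$ and the differences $L(\cdot,\lambda_j)-L(\cdot,\lambda_*)$. All have finite fourth moments. Take a dataset with $\sigma:=\|\bar g\|\le\min(1,\mu/4,\zeta)$, and let $\bar L$ be its average log-likelihood.

Since $\bar F\le F_0$, outside $\mathcal B$ we have $\bar L(\lambda)-\bar L(\lambda_*)\le-4\zeta+\zeta+\zeta<0$. Hence the unrestricted maximizer $\hat\lambda$ and the restricted maximizer $\hat\lambda_0$ lie in $\mathcal B$. On $\mathcal B$ we have $-\nabla^2\bar L\succeq(\mu/2)I$. Put $a=\nabla\bar L(\lambda_*)$. If $\lambda_*+t$ is either maximizer, then $0\le\|a\|\|t\|-\mu\|t\|^2/4$, so $\|t\|\le4\sigma/\mu$.

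For $\|t\|\le4\sigma/\mu$, Taylor's formula gives the following, with constants that do not depend on the dataset:

$$
\begin{aligned}
\bar L(\lambda_*+t)-\bar L(\lambda_*)&=a^\top t-\tfrac12t^\top Jt+O(\sigma^3),\\
\nabla\bar L(\lambda_*+t)&=a-Jt+O(\sigma^2),\\
\nabla^2\bar L(\lambda_*+t)&=-J+O(\sigma).
\end{aligned}
$$

The likelihood equations yield $\hat\lambda-\lambda_*=J^{-1}a+O(\sigma^2)$ and $\hat\eta_0-\eta_*=J_{\eta\eta}^{-1}a_\eta+O(\sigma^2)$. With $a_*=a_\theta-Aa_\eta$, it follows that

$$\hat\theta-\theta_0=Va_*+O(\sigma^2),\qquad\nabla\bar L(\hat\lambda_0)=(a_*^\top,0)^\top+O(\sigma^2),$$

$$2\{\bar L(\hat\lambda)-\bar L(\hat\lambda_0)\}=a^\top J^{-1}a-a_\eta^\top J_{\eta\eta}^{-1}a_\eta+O(\sigma^3)=a_*^\top Va_*+O(\sigma^3).$$

Each of the three statistics, divided by $\nu$, is therefore $a_*^\top Va_*+O(\sigma^3)=\|\bar\phi\|^2+O(\sigma^3)$.

In the concave case, apply this argument on the closed ball. Maximizers in its interior are global maximizers. ∎

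### A.2. A contiguity lemma and proof of Theorem 3.2

Let $P_n$ be the joint law of the observed data, the draws $\tilde\psi^\ell$ and the completed rows. Define a reference law $P_n^0$ as follows. The data are generated at $\psi_*$ and the $\tilde\psi^\ell$ are drawn as before, but every row is completed from $f(\cdot\mid O_i,\psi_*)$. Under $P_n^0$ the tuples $(O_i,X_{i1},\dots,X_{im})$ are i.i.d., and each $X_{i\ell}$ has density $f(\cdot\mid\psi_*)$.

**Lemma A.1.** *Assume Conditions 1–3 and let $m\ge1$. Then $P_n$ and $P_n^0$ are mutually contiguous. Under $P_n$, jointly over a regular collection,*

$$z(w)\Rightarrow(K_{\cdot2}+M_{\cdot2})h+W^*+\sum_\ell\pi_\ell(w)Z^*_\ell+E^*(w).$$

*Here $W^*$, the identically distributed $Z^*_1,\dots,Z_m^*$, and the process $E^*$ are independent and centred Gaussian, with laws free of $h$. Their first $k$ coordinates are distributed as $W$, $Z_\ell$ and $E$ in Theorem 3.2.*

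*Proof.* Put $v_{i\ell}=v(X_{i\ell})$ and $v_{i0}=\mathsf E(v\mid O_i)$. Define

$$S_0=n^{-1/2}\sum_iv_{i0},\qquad S_\ell=n^{-1/2}\sum_i(v_{i\ell}-v_{i0}),\qquad E^*(w)=n^{-1/2}\sum_{i}\sum_{\ell\ge1}e_{i\ell}(w)v_{i\ell}.$$

We use the same symbols for their limits. By construction,

$$z(w)=\sum_{\ell\ge1}\pi_{n\ell}(w)(S_0+S_\ell)+E^*(w).\tag{A.1}$$

*Limits under $P_n^0$.* The vectors $(v_{i0},v_{i1}-v_{i0},\dots,v_{im}-v_{i0})$ are i.i.d. and centred, with variance $\operatorname{diag}(K,M,\dots,M)$. Definition 2 implies the Lindeberg condition, so $S_0,\dots,S_m$ and the $E^*(w)$ have a joint Gaussian limit.

Since $\sum_ie_{i\ell}(w)=0$ for each $\ell$, the process $E^*$ is uncorrelated with $S_0,\dots,S_m$. Since $\mathsf{Cov}(v_{i\ell},v_{i\ell'})=K+M\,1(\ell=\ell')$ for $\ell,\ell'\ge1$, its limiting covariance is $\beta K+\gamma M$.

Given the observed data, the $\xi_\ell$ are independent of the completed rows. By Condition 2 their conditional characteristic function converges in probability to a nonrandom limit. So they converge jointly with the preceding variables, to $\mathrm N(0,K_{22}^{-1})$ vectors that are independent of each other and of the rest.

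*The likelihood ratio.* Because the data are missing at random,

$$\log\frac{dP_n}{dP_n^0}=\sum_i\log\frac{f(O_i\mid\psi_*+h/\sqrt n)}{f(O_i\mid\psi_*)}+\sum_{i,\ell}\Big\{\log\frac{f(X_{i\ell}\mid\tilde\psi^\ell)}{f(X_{i\ell}\mid\psi_*)}-\log\frac{f(O_i\mid\tilde\psi^\ell)}{f(O_i\mid\psi_*)}\Big\}.$$

Put $h_\ell=\sqrt n(\tilde\psi^\ell-\psi_*)=K_{22}^{-1}S_0^u+\xi_\ell$, which is $O_p(1)$. By Condition 1, the second-order Taylor expansions hold uniformly over bounded local parameters. The log-likelihood ratio is thus $\Lambda+o_p(1)$, where

$$\Lambda=h^\top S_0^u-\tfrac12h^\top K_{22}h+\sum_{\ell\ge1}\big(h_\ell^\top S_\ell^u-\tfrac12h_\ell^\top M_{22}h_\ell\big).$$

In the limit $\mathsf Ee^\Lambda=1$, as one sees by integrating first over $S_1,\dots,S_m$. Mutual contiguity follows.

*Limits under $P_n$.* Tilting by $e^\Lambda$ does not affect $E^*$ or the $\xi_\ell$. It gives

$$S_0=K_{\cdot2}h+S_0',\qquad S_\ell=M_{\cdot2}h_\ell+S_\ell',$$

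where $S_0'\sim\mathrm N(0,K)$ and $S_\ell'\sim\mathrm N(0,M)$ are independent of each other and of $(E^*,\xi_1,\dots,\xi_m)$. Then $h_\ell=h+K_{22}^{-1}(S_0')^u+\xi_\ell$. Hence $S_0+S_\ell=(K_{\cdot2}+M_{\cdot2})h+W^*+Z_\ell^*$, with

$$W^*=S_0'+M_{\cdot2}K_{22}^{-1}(S_0')^u,\qquad Z_\ell^*=S_\ell'+M_{\cdot2}\xi_\ell.$$

By (2.3), the first $k$ coordinates of these vectors have variances $T$ and $B$. Now apply (A.1). ∎

*Proof of Theorem 3.2.* Under $P_n^0$, the vector $\sqrt n\,\bar g_w$ is centred. Its variance is bounded, because $n^{-1}\sum_{i,\ell}(nw_{i\ell}/|w|)^2\to\sum_\ell\pi_\ell(w)^2+\gamma(w,w)$. By (3.1),

$$\hat d^{\,w}=\|y(w)\|^2+O_p(n^{-1/2}).$$

Contiguity transfers this to $P_n$, and Lemma A.1 gives (3.4). ∎

### A.3. Proof of Theorem 4.1

Adjoining the analyst's independent random numbers does not change $dP_n/dP_n^0$, and contiguity preserves $O_p$ statements. We may therefore work under $P_n^0$.

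Concatenate $v$ and the functions $g$ of the two devices into a single $g$. This preserves (3.1). Write $\rho(w)=\sqrt n\|\bar g_w\|$ and $\zeta(w)=z(w)-z(\mathbf 1)$. Let $\mathsf E^*$ denote expectation given the data.

*Step 1: moments.* For a swap or bootstrap stack $w$, we have $\bar g_w-\bar g_{\mathbf 1}=n^{-1}\sum_{i=1}^nU_i$, where the $U_i$ are conditionally independent and centred. By Jensen's inequality,

$$\frac1n\sum_i\mathsf E^*\|U_i\|^4\le\frac{16}{nm}\sum_{i,\ell}\|g(X_{i\ell})\|^4=O_p(1).$$

Independent centred vectors satisfy $\mathsf E\|\sum_iU_i\|^4\le3n\sum_i\mathsf E\|U_i\|^4$. Also $\rho(\mathbf 1)=O_p(1)$. Therefore

$$\mathsf E^*\rho(w)^4=O_p(1),\qquad \mathsf E^*\|\zeta(w)\|^4=O_p(1).\tag{A.2}$$

Put $\rho_t=\rho(\mathbf 1)+\max_j\rho(a_j)+\rho(b_t)+\rho(s_t)$. By the conditional Markov inequality,

$$\frac1N\sum_t\rho_t^4=O_p(1),\qquad\text{and hence}\qquad\max_t\rho_t=O_p(N^{1/4})=O_p(n^{1/4}).\tag{A.3}$$

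The average $\bar g_{w+w'}$ is a convex combination of $\bar g_w$ and $\bar g_{w'}$. So, with probability tending to one, (3.1) applies simultaneously to every dataset used by the algorithm.

*Step 2: coordinates.* We have the identity

$$|w|\,\|\bar\phi_w\|^2+|w'|\,\|\bar\phi_{w'}\|^2-|w+w'|\,\|\bar\phi_{w+w'}\|^2=\frac{|w||w'|}{|w|+|w'|}\|\bar\phi_w-\bar\phi_{w'}\|^2.$$

The arguments of $\Delta$ have sizes $n$ or $mn$. Hence (3.1) gives

$$\big|\Delta(w,w')-\|y(w)-y(w')\|^2\big|\le C'n^{-1/2}\max\{\rho(w),\rho(w')\}^3.\tag{A.4}$$

The same holds for $\Delta^\circ$ with the kernel $J_{\rm com}^{-1/2}u$, because $\log f(X^w\mid\psi_*)$ is additive in $w$ and cancels in (2.1).

Let $\Gamma_1$ have rows $\{y(a_j)-y(\mathbf 1)\}^\top$ for $j\le k$. Let $\Gamma_2$ have rows $\{\zeta^u(a_j)\}^\top J_{\rm com}^{-1}$ for $j\le q$. Put $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$. Polarization of (A.4) shows that, for $w\in\{b_t,s_t\}$,

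$$\|x(w)-\Gamma\zeta(w)\|\le C''n^{-1/2}\rho_t^3.\tag{A.5}$$

Together with (3.1), it also shows that

$$\hat y=\Gamma_1y(\mathbf 1)+O_p(n^{-1/2}).\tag{A.6}$$

The unit means $\bar v_i=m^{-1}\sum_{\ell\ge1} v_{i\ell}$ are i.i.d. with variance $K+M/m$. By the bootstrap central limit theorem for means (van der Vaart, 1998, Theorem 23.4), the $\zeta(a_j)$ converge jointly to independent $\mathrm N(0,K+M/m)$ vectors. Both diagonal blocks of $K+M/m\succeq\mathsf{Var}(v)/m$ are nonsingular. So the limit of $\Gamma$ is almost surely invertible, and $\Gamma$ and $\Gamma^{-1}$ are $O_p(1)$.

*Step 3: second moments.* Put $\tilde x(w)=\Gamma^{-1}x(w)$. By (A.5) and the second part of (A.3), for $w\in\{b_t,s_t\}$,

$$\|\tilde x(w)\tilde x(w)^\top-\zeta(w)\zeta(w)^\top\|\le O_p(1)\,(n^{-1/2}\rho_t^4+n^{-1}\rho_t^6)\le O_p(1)\,n^{-1/2}\rho_t^4.$$

The $O_p(1)$ factors do not depend on $t$. By (A.3), the average of this error over $t$ is $O_p(n^{-1/2})$.

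Direct calculation and $\mathsf E\|v\|^4<\infty$ give

$$
\begin{aligned}
\mathsf E^*\zeta(s_t)\zeta(s_t)^\top&=\frac1{nm}\sum_{i,\ell}(v_{i\ell}-\bar v_i)(v_{i\ell}-\bar v_i)^\top=\frac{m-1}mM+O_p(n^{-1/2}),\\
\mathsf E^*\zeta(b_t)\zeta(b_t)^\top&=\frac1n\sum_i(\bar v_i-\bar v_{\mathbf 1})(\bar v_i-\bar v_{\mathbf 1})^\top=K+\frac Mm+O_p(n^{-1/2}).
\end{aligned}
$$

By (A.2) and the conditional Chebyshev inequality, the averages of $\zeta\zeta^\top$ over $t$ differ from these conditional means by $O_p(N^{-1/2})$. Thus

$$\tilde K:=\Gamma^{-1}\hat K\Gamma^{-\top}=K+O_p(N^{-1/2}),\qquad\tilde M:=\Gamma^{-1}\hat M\Gamma^{-\top}=M+O_p(N^{-1/2}).$$

*Step 4: removing $\Gamma$.* The matrix $\Gamma_2$ cancels in (2.3):

$$\hat T=\Gamma_1T(\tilde K,\tilde M)\Gamma_1^\top,\qquad\hat B=\Gamma_1B(\tilde K,\tilde M)\Gamma_1^\top.$$

The maps in (2.3) are smooth near $(K,M)$, because $K_{22}$ is nonsingular. This proves the first assertion.

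Put $\tilde C=\tilde K_{11}+\tilde M_{11}=\mathsf{Var}\,\phi+O_p(N^{-1/2})$. The matrix $(\hat K_{11}+\hat M_{11})^{-1}\hat B$ is similar to the symmetric matrix $\tilde C^{-1/2}B(\tilde K,\tilde M)\tilde C^{-1/2}$. Weyl's inequality gives the bound on $\hat r_j-r_j$. ∎

### A.4. Proof of Theorem 5.1

Suppose that $p^\top\Omega p=0$. Then $p^\top M_{11}p=0$. As $M$ is positive semidefinite, $M_{21}p=0$, and so $\kappa^\top p=0$. Hence $0=p^\top Tp=p^\top K_{11}p=p^\top(\mathsf{Var}\,\phi)p$, which forces $p=0$. So $\Omega$ is nonsingular.

For part 1, Theorem 4.1 and (A.6) give

$$\hat D=y(\mathbf 1)^\top\Omega^{-1}y(\mathbf 1)+O_p(N^{-1/2}).$$

By Lemma A.1, $y(\mathbf 1)\Rightarrow\bar Y\sim\mathrm N(\delta,\Omega)$. The claim follows.

For part 2, use (3.1) and (A.4); the latter holds whenever the two sizes are of order $n$. Up to $o_p(1)$, all statistics used by the test are continuous functions of $y(\mathbf 1)$ and the differences $z(w)-z(\mathbf 1)$. By Lemma A.1 these differences converge, jointly with $y(\mathbf 1)$, to

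$$\sum_\ell\{\pi_\ell(w)-1/m\}Z_\ell^*+E^*(w).$$

Their joint law is free of $h$. They are independent of $\bar Y$, because the coefficients $\pi_\ell(w)-1/m$ sum to zero. The limiting power is therefore that of a randomized level-$\alpha$ test based on $\Omega^{-1/2}\bar Y\sim\mathrm N(\Omega^{-1/2}\delta,I_k)$.

The rest is the argument of Wald (1943). The likelihood ratio of the uniform mixture over the sphere to the null is an increasing function of $\|\Omega^{-1/2}\bar Y\|$. By the Neyman–Pearson lemma, the $\chi^2$ test maximizes the average power. ∎

### A.5. Proof of Proposition 5.2

By (3.2), $K_{11}=V^{1/2}(I_k,-A_{\rm com})J_{\rm obs}(I_k,-A_{\rm com})^\top V^{1/2}$. Completing the square and using (3.3) gives

$$K_{11}=T^{-1}+V^{1/2}(A_{\rm com}-A_{\rm obs})(J_{\rm obs})_{\eta\eta}(A_{\rm com}-A_{\rm obs})^\top V^{1/2}.$$

So $K_{11}$ is nonsingular and $K_{11}^{-1}\preceq T$, with equality exactly under (5.1).

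Section A.3 applies to the one-device version with $v=(\phi^\top,\phi^\top)^\top$ and $\Gamma_2=\Gamma_1$. Every block of $K$ is then $K_{11}$, and every block of $M$ is $I_k-K_{11}$. Formula (2.3) returns $K_{11}^{-1}$ and $K_{11}^{-1}-I_k$. Under (5.1) these equal $T$ and $B$, and the proof of Theorem 5.1(1) is unchanged. ∎

### A.6. Proof of Proposition 6.1

Let $Y$ be the $n\times m$ array of imputed values of $X'$, and put $\omega=r/(1+r)$. Then

$$Y_{i\ell}=\omega\tilde\theta^\ell+(1-\omega)X_i''+\omega^{1/2}\varepsilon_{i\ell},$$

where the $\varepsilon_{i\ell}$ are independent standard normal variables and, given the observed data, $\tilde\theta^\ell\sim\mathrm N\{\bar X'',(1+r)/n\}$.

So $Y$ is Gaussian. Its covariance is scalar on each of the four orthogonal subspaces of the two-way layout: the grand mean, the column contrasts, the row contrasts and the interactions. The respective eigenvalues are

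$$m(1+r)+r,\qquad r,\qquad\frac{m+r}{1+r},\qquad\frac r{1+r}.\tag{A.7}$$

When $r$ is multiplied by $1+\epsilon$, each is multiplied by a factor in $[(1+\epsilon)^{-1},1+\epsilon]$.

A call returns $\langle w,Y\rangle^2/|w|$. We remove adaptivity by rotation invariance, as is done in lower bounds for trace estimation (Wimmer, Wu and Zhang, 2014). Give the procedure more information: the inner products of $Y$ with the four projections of $w$. Within each subspace, orthonormalize the successive projections. A call then reveals at most one new coordinate per subspace.

The direction of a new coordinate is determined by the past and is orthogonal to all earlier directions. Given the past, the coordinate is therefore centred normal, with the variance listed in (A.7). Hence the output can be simulated, without knowing $r$, from a fixed list of independent normal variables. The list contains $\min(Q,\text{dimension})$ variables for each subspace, so at most $\min(4Q,mn)=\epsilon^{-2}$ in all. Whole-dataset stacks lie in the sum of the first two subspaces, and then $m$ variables suffice.

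Two centred normal laws with variance ratio $s\in[(1+\epsilon)^{-1},1+\epsilon]$ have Kullback–Leibler divergence $(s-1-\log s)/2\le\epsilon^2/4$. The total divergence is thus at most $1/4$. By Pinsker's inequality, the total variation distance is at most $8^{-1/2}$.

The events $\{|\hat r-r|<\epsilon r_0/2\}$ for the two values of $r$ are disjoint. So the two error probabilities sum to at least $1-8^{-1/2}>0.6$. ∎

### A.7. Proof of Proposition 6.2

Let $y_\ell$ be $\sqrt n$ times the $\ell$th completed-data estimate, and let $\bar y$ be the mean of the $y_\ell$. By (A.7), $\bar y\sim\mathrm N(\delta,1+cr)$. The $m-1$ orthonormal contrasts of the $y_\ell$ are $\mathrm N(0,r)$, independent of each other and of $\bar y$.

For part 1, Chan's estimator $\hat r$ of the OMI is here the sample variance of the $y_\ell$. Under $H_0$ we may write $\bar y^2=(1+cr)G$ and $\hat r=rH$. T4 refers $\bar y^2/(1+c\hat r)$ to the conditional law of

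$$\frac{(1+c\hat r)G'}{1+c\hat rH'},$$

where $(G',H')$ is an independent copy of $(G,H)$. This variable is at most $(1+c\hat r)G'$. So T4 rejects whenever $\bar y^2>(1+c\hat r)^2\chi^2_{1,\alpha}$, which gives (6.1).

Choose $t>0$ with $s:=(1+crt)^2/(1+cr)<1$. Then (6.1) is at least $\mathsf P(H\le t)\,\mathsf P(G>s\chi^2_{1,\alpha})$, which is $\alpha^{s+o(1)}$ as $\alpha\to0$. Its ratio to $\alpha$ diverges.

For part 2, we compare with a null law of inflated variance, as in Lehmann and Stein (1948). Let $\delta\ne0$ and $r'=r+\delta^2/c$. The ratio of the $\mathrm N(\delta,1+cr)$ density to the $\mathrm N(0,1+cr')$ density has maximum $e^{1/2}\{(1+cr')/(1+cr)\}^{1/2}$. For each contrast, the density ratio is at most $(r'/r)^{1/2}$.

The power at $(\delta,r)$ is therefore at most the product of these bounds times the rejection probability at $(0,r')$. This gives (6.2). Neither $r'$ nor the bound depends on $n$, so the asymptotic version follows. ∎

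### A.8. Proof of Proposition 6.3

Every procedure considered is a possibly randomized function of the array $Y$ of completed values of $X'$. Take $\psi_*=0$ and $h=0$.

Under $P_n^0$ the rows of $Y$ are i.i.d. With probability $1/2$ a row repeats one $\mathrm N(0,1)$ value $m$ times. Otherwise it consists of $m$ conditionally independent draws of $X'$ given $X''$. This law is the same under both mechanisms. By Lemma A.1, the actual laws $P_n^{\rm I}$ and $P_n^{\rm II}$ of $Y$ are therefore mutually contiguous. An estimator that tends to $1$ in probability under II must then do so under I, where the OMI is $1/5$. This proves part 1.

For part 2, we claim that there is $\epsilon'>0$ such that, for all sequences of tests $\varphi_n$,

$$\limsup_n\int\varphi_n\,dP_n^{\rm II}<\epsilon'\quad\Longrightarrow\quad\limsup_n\int\varphi_n\,dP_n^{\rm I}\le\epsilon.\tag{A.8}$$

Otherwise a diagonal choice would give tests, along a subsequence, whose rejection probabilities tend to zero under II and exceed $\epsilon$ under I. That contradicts contiguity.

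The prior is flat. So, up to a vanishing error in total variation, the law of $Y$ at $(\theta,\eta)$ is its law at $(0,0)$ with $\theta$ added to every entry. Applying (A.8) to shifted tests shows that it holds, with the same $\epsilon'$, at $\theta=\delta/\sqrt n$ for every $\delta$ and every $\eta$.

Under II, compare $(\theta,\eta)=(\delta,-\delta)/\sqrt n$ with $(0,0)$, where $\delta>0$. The marginal law of $X''$ is the same at both points. The observed-data log-likelihood ratio thus involves only the observed values of $X'$, and its null limit is $\mathrm N(-\delta^2/4,\delta^2/2)$. The imputed datasets are a randomization of the observed data. By the Neyman–Pearson lemma, a test of asymptotic level $\alpha$ under II has asymptotic power at most $\Phi(\delta/\sqrt2-z_\alpha)$ under II, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

Take $\delta=(3/2)^{1/2}z_\alpha$. This bound tends to zero as $\alpha\to0$, so it is below $\epsilon'$ for small $\alpha$. By (A.8), the asymptotic power under I is then at most $\epsilon$.

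Under I we have $\Omega=1.2+0.2/m\le1.3$. By Theorem 5.1, Algorithm 1 has limiting power at least $\Phi\{(1.5/1.3)^{1/2}z_\alpha-z_{\alpha/2}\}$. This tends to one as $\alpha\to0$, because $z_{\alpha/2}/z_\alpha\to1$. ∎
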